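# The Spectral Limit of Trainability: What the Eigenvalues of the Structure Matrix Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate learning theory bounds the loss of each sample above and below by its gradient energy. The constants are bounds $\mu<\Lambda$ on the eigenvalues of the structure matrix. We ask how small a risk these bounds allow an efficient algorithm to reach, and we determine it exactly. Suppose that the per-sample gradients are $L$-Lipschitz and that some parameter within distance $D$ of the initialization fits the data. Then the answer is $\sigma_*D^2/2$, where
$$\sigma_*=\frac{L(\Lambda-\mu)}{L+\Lambda}.$$
A method that ascends the loss of one sample and then retreats from the endpoint approaches this value, at a cost independent of the numbers of parameters and samples. Beating it by any fixed factor requires exponentially many queries. We also find the exact value when the data cannot be fitted. If the risk grows quadratically with constant $\sigma$, the method converges linearly to a global minimum for $\sigma>\sigma_*$, while the problem is exponentially hard for $\sigma<\sigma_*$. Finally, stochastic gradient descent (SGD) does not attain the limit. When $L=2\Lambda$, its worst-case risk is larger by a factor of exact order $\ln^2(e\Lambda/(\Lambda-\mu))$.

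## 1 Introduction

Deep networks are trained by local methods on non-convex objectives, and a theory of trainability must name a property of the model that makes this possible. The conjugate learning theory of Qi [1] uses the spectrum of the *structure matrix*
$$A_x=\nabla_\theta f_\theta(x)\nabla_\theta f_\theta(x)^\top .$$
This matrix involves a single input and has the size of the output, so it is far smaller than the full tangent kernel.

### 1.1 The many-sample puzzle

Let $\ell_z(\theta)=\frac12\|y-f_\theta(x)\|^2$ be the loss on a sample $z=(x,y)$. If the eigenvalues of $A_x$ lie in $[\mu,\Lambda]$, the chain rule gives
$$2\mu\,\ell_z(\theta)\le\|\nabla\ell_z(\theta)\|^2\le2\Lambda\,\ell_z(\theta).\tag{1}$$
Thus the risk is comparable to the *gradient energy* $\mathbb E\|\nabla\ell_Z\|^2$. This is the central trainability estimate of [1].

Inequality (1) makes each sample easy to fit separately. Gradients of different samples can nevertheless cancel. In [1] this is handled by a gradient correlation factor $M$, the largest change that an update causes in the out-of-batch risk. The resulting error bound for $n$ samples is $4L(n-1)M/\mu$, which depends on the trajectory through $M$. It leaves the contribution of the structure matrix itself undetermined.

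> *What is the smallest risk that (1) guarantees to an efficient algorithm, with no assumption on how the gradients of different samples interact?*

### 1.2 Toward an exact answer

The left half of (1) is normally used for descent. We use it for ascent. Climbing one loss raises $\sqrt{2\ell_z}$ by at least $\sqrt\mu$ per unit length. By the right half of (1), this quantity cannot fall by more than $\sqrt\Lambda$ per unit length. The end of a long climb is therefore the center of a large ball containing no solution. Moving away from that center turns out to be optimal, including the constant.

### 1.3 Main contributions

1. We determine the exact risk that is efficiently attainable under (1), for every condition number $\Lambda/\mu$ and without assuming that the data can be fitted. (Section 4)
2. We show that $\sigma_*$ is the sharp quadratic-growth threshold between global linear convergence and exponential query complexity. (Section 4)
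3. We prove a guarantee for mini-batch SGD that involves neither $M$ nor $n$, and show that its extra squared logarithm is necessary. Some problems trap SGD forever although our method solves them at a linear rate. (Section 5)

### 1.4 Paper organization

Section 2 collects notation and standard lemmas, and Section 3 defines the problem. Sections 4 and 5 state the results. Section 6 discusses earlier work and Section 7 concludes. The Appendix contains the proofs.

## 2 Preliminaries

### 2.1 Notation

- Parameters are $\theta\in\mathbb R^p$, and $\theta_0$ is the initialization. Norms are Euclidean or spectral, and $a_+=\max(a,0)$.
- Samples follow a finitely supported distribution $q$, which may be the empirical or the true distribution.
- The risk is $\mathcal R(\theta)=\mathbb E_{Z\sim q}\,\ell_Z(\theta)$, and $S=\{\theta:\mathcal R(\theta)=0\}$.
- The risk has *growth* $\sigma$ if $S\ne\emptyset$ and $\mathcal R(\theta)\ge\frac\sigma2\operatorname{dist}(\theta,S)^2$ for all $\theta$.

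### 2.2 Supporting lemmas

**Lemma 1 (Slope bound).** *Let $\ell\ge0$ be $C^1$ with $\|\nabla\ell\|^2\le2\Lambda\ell$. Then $\sqrt{2\ell}$ is $\sqrt\Lambda$-Lipschitz, and for $K>\Lambda$ and all $\theta,\theta^*$,*
$$\ell(\theta)\le\frac K{K-\Lambda}\ell(\theta^*)+\frac K2\|\theta-\theta^*\|^2 .$$

For the first claim, differentiate $\sqrt{2\ell+\eta}$ and let $\eta\downarrow0$. The second follows from $(a+b)^2\le a^2/(1-t)+b^2/t$ with $t=\Lambda/K$. Throughout the paper we also allow $K=\Lambda$ when $\ell(\theta^*)=0$. The term with denominator $K-\Lambda$ is then read as zero.

**Lemma 2 (Two-sided curvature [17, Section 3.3]).** *If $\frac L2\|\cdot\|^2+E$ and $\frac L2\|\cdot\|^2-E$ are convex on $\mathbb R^p$, then $E$ is differentiable and $\nabla E$ is $L$-Lipschitz.*

**Lemma 3 (Spherical caps [18, Lemma 2.2]).** *If $v$ is uniform on the unit sphere of $\mathbb R^N$, $u$ is fixed and $0<\eta<1$, then $\Pr(|\langle v,u\rangle|>\eta\|u\|)\le2e^{-N\eta^2/2}$.*

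## 3 The spectral framework

### 3.1 Formal definition

**Definition 1 (Spectral problem).** Let $0<\mu<\Lambda\le L$. A *$(\mu,\Lambda,L)$-problem* consists of a distribution $q$ and losses $\ell_z:\mathbb R^p\to[0,\infty)$ that have $L$-Lipschitz gradients and satisfy (1) at every $\theta$.

Requiring $\Lambda\le L$ loses nothing, since a nonnegative function with $L$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2L\ell$.

Eigenvalue bounds on $A_x$ give (1) for more than the squared loss. They give it for $\frac12\operatorname{dist}(f_\theta(x),C_y)^2$ with $C_y$ closed and convex, which includes the squared hinge loss. They also give it, with constants $a\mu$ and $b\Lambda$, for a Fenchel–Young loss $\Phi(y)+\Phi^*(f)-\langle y,f\rangle$ with $0\prec aI\preceq\nabla^2\Phi^*\preceq bI$.

Conversely, every loss in Definition 1 is the squared loss of the scalar model $\sqrt{2\ell_z}$ with target zero. Its structure matrix lies in $[\mu,\Lambda]$ wherever the sample is not yet fitted.

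**Definition 2 (Queries).** A *query* names a sample $z$ and a point $\theta$. Our algorithm uses only $\ell_z(\theta)$ and $\nabla\ell_z(\theta)$. In the lower bound, a query reveals the whole germ of $\ell_z$ at $\theta$, including every derivative that exists. Algorithms may be adaptive and randomized, and may query anywhere in $\mathbb R^p$.

### 3.2 Key quantities

Put
$$\Delta=\Lambda-\mu,\qquad\gamma=\frac{\Delta}{L+\Lambda},\qquad\sigma_*=\gamma L .$$
Then $\Delta/2\le\sigma_*<\Delta$.

**Definition 3 (Risk floor).** For $\rho\ge0$ and $D>0$, a *$(\rho,D)$-comparator* is a point $\theta^*$ with $\mathcal R(\theta^*)\le\rho$ and $\|\theta^*-\theta_0\|\le D$. The *risk floor* is
$$\mathcal F(\rho,D)=\begin{cases}\Big(\sqrt{(1-\gamma)\rho}+\sqrt{\sigma_*D^2/2}\Big)^2,&\gamma\rho\le(1-\gamma)LD^2/2,\\[4pt]\rho+LD^2/2,&\text{otherwise.}\end{cases}$$
In particular, $\mathcal F(0,D)=\sigma_*D^2/2$.

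## 4 Trainability under spectral bounds

Subsection 4.1 shows that the risk floor can be attained. Subsection 4.2 shows that it cannot be improved.

### 4.1 Risk minimization via ascent

**Definition 4 (Ascend-and-retreat).** Fix $K\ge\Lambda$ and $\varepsilon\in(0,1/3)$, and set
$$\sigma_K=\frac{L(K-\mu)}{L+K},\qquad J=\Big\lceil\frac{8L}{\varepsilon(K-\mu)}\ln\frac{eK}{K-\mu}\Big\rceil,\qquad\alpha=\frac{\varepsilon\sigma_K}{9\Lambda}.$$
A round starting at $\theta$ draws a fresh $z\sim q$ and uses only $\ell=\ell_z$. If $\ell(\theta)=0$, it sets $\xi=\theta^+=\theta$. Otherwise it has three steps.

1. Starting at $a_0=\theta$, take $J$ normalized ascent steps
$$a_{j+1}=a_j+h\frac{\nabla\ell(a_j)}{\|\nabla\ell(a_j)\|},\qquad h=\frac{\sqrt{2\mu\,\ell(\theta)}}{J(K-\mu)}.$$
2. Take one ordinary ascent step, $\xi=a_J+\nabla\ell(a_J)/L$.
3. Retreat to $\theta^+=\theta-\alpha(\xi-\theta)$.

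We write $\theta_t$ for the point after $t$ rounds. The analysis rests on the following inequality.

**Lemma 4 (Separation by ascent).** *Each round is well defined, and for every $\theta^*$,*
$$\frac{\sigma_K}2\Big(\|\xi-\theta^*\|^2-\|\xi-\theta\|^2\Big)\ge(1-\varepsilon)\ell(\theta)-\frac{K-\mu}{K-\Lambda}\ell(\theta^*).$$
*Moreover, $\|\xi-\theta\|^2\le18\Lambda\,\ell(\theta)/\sigma_K^2$.*

See Appendix A.1 for the proof. The endpoint $\xi$ is much farther from every good parameter than from $\theta$, even when $\nabla\ell(\theta)$ points in a useless direction.

**Theorem 5 (Attainable risk).** *Fix $\rho\ge0$, $D>0$ and $\varepsilon\in(0,1/4)$. Run $T=\lceil\frac{36\Lambda}{\varepsilon\Delta}\ln\frac1\varepsilon\rceil$ rounds, and return $\hat\theta=\theta_t$ for $0\le t<T$ with probability proportional to $(1+\alpha)^{-t}$. There is a choice of $K$, equal to $\Lambda$ when $\rho=0$, such that*
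$$\mathbb E\,\mathcal R(\hat\theta)\le\frac{\mathcal F(\rho,D)}{1-4\varepsilon}$$
*on every $(\mu,\Lambda,L)$-problem with a $(\rho,D)$-comparator. The number of queries is*
$$O\Big(\frac{L\Lambda}{\varepsilon^2\Delta^2}\ln\frac{e\Lambda}\Delta\,\ln\frac1\varepsilon\Big).$$

Appendix A.2 contains the proof. For $\rho=0$ the method does not need to know $D$. If $q$ is the true distribution, the theorem bounds the expected risk after $T$ fresh samples. It is then also a generalization guarantee independent of the number of parameters.

The floor shrinks as the iterates approach $S$, so sufficient growth removes it altogether.

**Theorem 6 (Global convergence).** *If a $(\mu,\Lambda,L)$-problem has growth $\sigma>\sigma_*$, take $K=\Lambda$ and $\varepsilon=(1-\sigma_*/\sigma)/3$. From every initialization,*
$$\mathbb E\operatorname{dist}(\theta_t,S)^2\le\Big(1-\frac{(\sigma-\sigma_*)^2}{81\,\sigma\Lambda}\Big)^t\operatorname{dist}(\theta_0,S)^2 .$$

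This is proved in Appendix A.3. Its hypotheses allow spurious local minima, as Theorem 10 will show.

### 4.2 Fundamental limits: a matching lower bound

**Theorem 7 (Exponential lower bound).** *Fix $0<\mu<\Lambda\le L$, $\rho\ge0$, $D>0$ and $\varepsilon\in(0,1/8)$. Let $k=\lceil\Lambda/(\Lambda-\sigma_*)\rceil$ and $p>k$. For every algorithm making $T$ queries there is a $(\mu,\Lambda,L)$-problem in $\mathbb R^p$ with $2k$ samples, a $(\rho,D)$-comparator and growth $(1-8\varepsilon)\sigma_*$, on which the output satisfies*
$$\Pr\Big(\mathcal R(\hat\theta)<(1-8\varepsilon)\mathcal F(\rho,D)\Big)\le2(T+1)e^{-\varepsilon^4(p-k)/2}.$$

The construction is given in Appendix A.4. Taking $\varepsilon$ small in Theorems 5 and 7, and using Theorem 6, answers the question of Section 1.1.

**Corollary 8 (The spectral limit).** *Fix $\mu,\Lambda,L,\rho,D$.*

1. *Suppose the query budget satisfies $T(p)\to\infty$ and $\ln T(p)=o(p)$. The minimax expected risk over problems with a $(\rho,D)$-comparator tends to $\mathcal F(\rho,D)$ as $p\to\infty$.*
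2. *On problems with growth $\sigma>\sigma_*$, global minimization has a linear rate independent of $p$ and the number of samples. For $0<\sigma<\sigma_*$ and $\operatorname{dist}(\theta_0,S)\le D$, reaching risk below $\sigma D^2/2$ with probability $1/2$ takes $e^{\Omega(p)}$ queries in the worst case.*

The case $\Lambda=L$ is of independent interest. Consider averages of $L$-smooth functions that each satisfy the Polyak–Łojasiewicz (PL) inequality with constant $\mu$ and have a common minimizer. For this class the floor is $(L-\mu)D^2/4$ and the growth threshold is $(L-\mu)/2$. Four summands already give the lower bound.

## 5 The performance of mini-batch SGD

We now compare SGD with the limit. For $L'\ge\Lambda$ define
$$\Gamma(L')=\Delta\ln^2\frac{eL'}{\Delta}.$$

### 5.1 An upper bound

**Theorem 9 (SGD guarantee).** *Consider a $(\mu,\Lambda,L)$-problem with $\operatorname{dist}(\theta_0,S)\le D$. Run SGD with independent unbiased batches of any size and a constant step $0<\alpha\le1/(2\Lambda)$. Then*
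$$\inf_t\mathbb E\,\mathcal R(\theta_t)\le12\,\Gamma(L)D^2 .$$
*If the problem has growth $\sigma\ge48\Gamma(L)$, then $\mathbb E\operatorname{dist}(\theta_t,S)^2\le(1-\alpha\sigma/4)^tD^2$.*

Appendix A.5 gives the proof. The step $1/(2L)$ used in [1] is allowed. Qi suggests that SGD alone controls the risk once the condition number of the structure matrix approaches one. Theorem 9 makes this quantitative for fittable data and eigenvalue bounds that are uniform in $\theta$.

### 5.2 The logarithm is necessary

**Theorem 10 (Traps).** *There is an absolute constant $c>0$ with the following property. Let $L\ge2\Lambda$ and $D>0$. There are $(\mu,\Lambda,L)$-problems of each of two kinds:*

1. *The growth is $\sigma\ge c\min\{\Gamma(L),\Lambda\}$, and $\theta_0$ is a local minimum of $\mathcal R$.*
2. *The growth is $\sigma\ge c\,\Gamma(\Lambda)$. For every sequence of batches and every sequence of steps in $[0,1/\Lambda]$, SGD satisfies $\mathcal R(\theta_t)\ge\mathcal R(\theta_0)$ for all $t$.*

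*Each problem has two samples, two parameters, squared loss, and a smooth scalar model with $A_x\in[\mu,\Lambda]$ everywhere. Its unique solution is at distance $D$ from $\theta_0$, so $\mathcal R(\theta_0)\ge\sigma D^2/2$.*

The examples are built in Appendix A.6. Since always $\mathcal R(\theta_0)\le\Lambda D^2/2$, the worst-case floor of full-batch gradient descent has order $\min\{\Gamma(L),\Lambda\}D^2$. When $L=2\Lambda$, the floor of SGD has order $\Gamma(\Lambda)D^2$ for every batch size.

As $\Lambda/\mu\to1$, we have $\Gamma(\Lambda)/\sigma_*\to\infty$. For condition numbers close to one, the second example therefore satisfies the hypothesis of Theorem 6. Ascend-and-retreat solves it at a linear rate, while SGD never improves on its initialization.

## 6 Related work

### 6.1 Trainability

The structure-matrix bound (1) is taken from [1]. The sequel [2] develops the approach under generalized convexity and smoothness. For a single function, the two halves of (1) are the lower and upper PL conditions studied by Guille-Escuret et al. [3]. Their linear rates under quadratic growth additionally assume convexity or star-convexity.

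Linear convergence of SGD under interpolation is known when the *average* loss satisfies a PL inequality [4, 5]. Lower bounds under that assumption appear in [6, 7]. The closest result to Theorem 6 is due to Liu et al. [8]. They obtain a rate $\exp(-\Omega(t\sigma/L))$ from quadratic growth and an *aiming* condition, which requires the negative gradient of the risk to point toward $S$.

Both the PL and the aiming assumptions exclude spurious local minima, so both fail in Theorem 10. Under (1), Theorem 6 dispenses with them above $\sigma_*$, and Theorem 7 shows that no efficient algorithm can do so below $\sigma_*$. We know of no earlier determination of the attainable risk under per-sample conditions.

A model with an exactly constant tangent kernel is linear in its parameters, as noted by Liu, Zhu and Belkin [9]. The results of Section 4 hold for every condition number and do not require near-linearity.

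### 6.2 Sources of the techniques

Sharpness-aware minimization [10] also ascends before it descends, but it uses the gradient at a nearby perturbed point. Reptile [11] moves toward the end of a descent path, and our retreat reverses that idea. Ascent along a distance function is a classical tool for studying convexity of Chebyshev sets [12].

The lower bound uses the hidden-direction method of oracle complexity [13] and smoothing by Moreau envelopes in the manner of Lasry and Lions [14]. Preservation of Łojasiewicz inequalities by such envelopes is studied in [15]. The comparison across scales and the slowly rotating example in Section 5 adapt ideas from John's work on rotation and strain [16].

## 7 Conclusion

Per-sample spectral bounds guarantee exactly the risk $\mathcal F(\rho,D)$. Under quadratic growth, they make global minimization tractable above $\sigma_*$ and leave it intractable below. The limit is attained by ascending individual losses, and plain SGD misses it.

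These are worst-case statements under global assumptions. The hard instances are constructed models rather than standard architectures, and we report no experiments. In Theorem 7 the solution set is non-convex, and the structure matrix is prescribed only where a sample is not fitted. We have not optimized the query count in Theorem 5 or treated the borderline case $\sigma=\sigma_*$.

## Appendix

Symbols introduced inside a proof are local to it.

### A.1 Proof of Lemma 4

Write $\delta=K-\mu$, $r_j=\sqrt{2\ell(a_j)}$, $a=a_J$ and $u=a-\theta$. We first prove
$$\ell(a)-\frac K2\|u\|^2\ge(1-\varepsilon)\frac K\delta\,\ell(\theta).\tag{2}$$
If $r_0=0$, this holds with $a=\theta$. Assume $r_0>0$. Whenever $r_j>0$, the gradient at $a_j$ is nonzero, and smoothness and (1) give
$$r_{j+1}^2\ge r_j^2+2h\sqrt\mu\,r_j-Lh^2\ge(r_j+h\sqrt\mu)^2-2Lh^2 .$$
Since $\sqrt{(A^2-B)_+}\ge A-B/A$ for $A>0$ and $B\ge0$,
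$$r_{j+1}\ge r_j+h\sqrt\mu-\frac{2Lh^2}{r_j+h\sqrt\mu}.$$
As $J\ge4L/\delta$, we have $2Lh^2/r_0\le h\sqrt\mu/2$. Induction gives $r_j\ge r_0+jh\sqrt\mu/2$, so all steps are defined. The subtracted terms sum to at most
$$\sum_{j=1}^J\frac{2Lh^2}{r_0+jh\sqrt\mu/2}\le\frac{4Lr_0}{J\delta}\ln\Big(1+\frac\mu{2\delta}\Big)\le\frac{\varepsilon r_0}2 .$$
Hence $r_J\ge r_0(K/\delta-\varepsilon/2)$. Also $\|u\|\le Jh=\sqrt\mu\,r_0/\delta$. Therefore
$$r_J^2-K\|u\|^2\ge r_0^2\Big(\frac{K^2}{\delta^2}-\frac{\varepsilon K}\delta-\frac{K\mu}{\delta^2}\Big)=(1-\varepsilon)\frac K\delta r_0^2,$$
which is (2).

Next put $d=\theta^*-\theta$ and $\tau=K/(L+K)$. Bound $\ell(a+\tau d)$ below by smoothness and above by Lemma 1:
$$\ell(a)+\tau\langle\nabla\ell(a),d\rangle-\frac{L\tau^2}2\|d\|^2\le\frac K{K-\Lambda}\ell(\theta^*)+\frac K2\|u-(1-\tau)d\|^2 .$$
The three numbers $L\tau$, $K(1-\tau)$ and $L\tau^2+K(1-\tau)^2$ all equal $LK/(L+K)$. Since $\xi-\theta=u+\nabla\ell(a)/L$, rearranging gives
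$$\ell(a)-\frac K2\|u\|^2-\frac K{K-\Lambda}\ell(\theta^*)\le\frac{LK}{2(L+K)}\Big(\|d\|^2-2\langle\xi-\theta,d\rangle\Big).$$
The last bracket equals $\|\xi-\theta^*\|^2-\|\xi-\theta\|^2$. Insert (2) and multiply by $\delta/K$ to obtain the first claim.

Finally, $\sigma_K\le\min(\delta,L)$, so
$$\|\xi-\theta\|\le2\|u\|+\frac{\|\nabla\ell(\theta)\|}L\le r_0\Big(\frac{2\sqrt\mu}\delta+\frac{\sqrt\Lambda}L\Big)\le\frac{3\sqrt\Lambda\,r_0}{\sigma_K}.\qquad\square$$

### A.2 Proof of Theorem 5

Expanding the retreat step gives
$$\|\theta^+-\theta^*\|^2=(1+\alpha)\|\theta-\theta^*\|^2-\alpha\big(\|\xi-\theta^*\|^2-\|\xi-\theta\|^2\big)+\alpha^2\|\xi-\theta\|^2 .$$
By Lemma 4 and the choice of $\alpha$,
$$\mathbb E_z\|\theta^+-\theta^*\|^2\le(1+\alpha)\|\theta-\theta^*\|^2-\frac{2\alpha}{\sigma_K}\Big[(1-2\varepsilon)\mathcal R(\theta)-\frac{K-\mu}{K-\Lambda}\mathcal R(\theta^*)\Big].\tag{3}$$
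Let $\theta^*$ be the comparator. Multiply (3) at round $t$ by $(1+\alpha)^{-t-1}$, take expectations and sum over $t<T$. The distances telescope, leaving
$$(1-2\varepsilon)\,\mathbb E\mathcal R(\hat\theta)\le\frac{K-\mu}{K-\Lambda}\rho+\frac{\sigma_KD^2}{2(1-(1+\alpha)^{-T})}.$$
Since $\sigma_K\ge\sigma_*\ge\Delta/2$, we have $\alpha\ge\varepsilon\Delta/(18\Lambda)$ and $(1+\alpha)^{-T}\le\varepsilon$. Hence
$$(1-3\varepsilon)\,\mathbb E\mathcal R(\hat\theta)\le\frac{K-\mu}{K-\Lambda}\rho+\frac{\sigma_KD^2}2 .$$
For $\rho=0$, take $K=\Lambda$. Otherwise put $x=(K-\Lambda)/(K+L)$, which ranges over $(0,1)$. The right side becomes
$$\big(\gamma+(1-\gamma)x\big)\Big(\frac\rho x+\frac{LD^2}2\Big).$$
This is convex in $x>0$ and is minimized at $x^2=2\gamma\rho/((1-\gamma)LD^2)$. Its infimum over $(0,1)$ is $\mathcal F(\rho,D)$. Choose $K$ for which it is at most $\frac{1-3\varepsilon}{1-4\varepsilon}\mathcal F(\rho,D)$.

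The method makes at most $T(J+1)$ queries, and $J$ is largest at $K=\Lambda$. $\square$

### A.3 Proof of Theorem 6

Apply (3) with $K=\Lambda$ and with $\theta^*$ a point of $S$ nearest to $\theta$. Growth gives
$$\mathbb E_z\operatorname{dist}(\theta^+,S)^2\le\Big[1-\frac\alpha{\sigma_*}\big((1-2\varepsilon)\sigma-\sigma_*\big)\Big]\operatorname{dist}(\theta,S)^2 .$$
Since $\sigma_*=(1-3\varepsilon)\sigma$, the factor is $1-\varepsilon^2\sigma/(9\Lambda)$. Substitute the value of $\varepsilon$ and iterate. $\square$

### A.4 Proof of Theorem 7

**Construction.** Put $\omega=\Lambda L/(\Lambda+L)<\Lambda$ and $m=\mu\Lambda/\Delta$. Direct calculation gives
$$\frac1m+\frac1\Lambda=\frac1\mu,\qquad\frac{\omega\Lambda}{\Lambda+m}=\sigma_*,\qquad(\Lambda-\omega)(\Lambda+L)=\Lambda^2,\qquad\frac{\sigma_*(\omega+m)}{\Lambda\omega}=1-\gamma .\tag{4}$$
Define $W>0$ by $\sigma_*W^2/2=\mathcal F(\rho,D)$. Write $\theta=(b,y)\in\mathbb R^k\times\mathbb R^{p-k}$ and take $\theta_0=0$. For a unit vector $v\in\mathbb R^{p-k}$ and $t\in\mathbb R$, set
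$$w(y)=(1-3\varepsilon)W+\varepsilon\|y\|,\qquad s(y)=\frac{(|\langle v,y\rangle|-\varepsilon w(y))_+}{1+\varepsilon^2},$$
$$G(t,y)=\frac12\Big[\big(\sqrt\omega\,w(y)+\sqrt m\,t\big)_+^2-\omega s(y)^2\Big]_+,$$
$$E(t,y)=\min_{t',y'}\Big\{G(t',y')+\frac\Lambda2(t-t')^2+\frac\Lambda2\|y-y'\|^2\Big\}.\tag{5}$$
The $2k$ equally weighted losses are
$$\ell_{i,\pm}(b,y)=E(\pm b_i,y)+\frac\Lambda2\sum_{j\ne i}b_j^2 .$$
The two summands depend on disjoint variables. It therefore suffices to check smoothness and (1) for $E$.

**Step 1: smoothness.** The function $s$ is 1-Lipschitz. Near every point it equals $\phi_+$, where $\phi$ is one of the two concave 1-Lipschitz functions $(\pm\langle v,y\rangle-\varepsilon w(y))/(1+\varepsilon^2)$. Such a $\phi$ is an infimum of 1-Lipschitz affine functions $a$, and each $\|y\|^2-a(y)_+^2$ is convex. Taking the supremum shows that $\|y\|^2-\phi_+^2$ is convex. Thus $\|y\|^2-s^2$ is locally convex, hence convex. It follows that
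$$2G+\omega\|y\|^2=\max\Big\{\big(\sqrt\omega\,w+\sqrt m\,t\big)_+^2+\omega(\|y\|^2-s^2),\ \omega\|y\|^2\Big\}$$
is convex in $(t,y)$. As $\omega<\Lambda$, the minimization in (5) is strongly convex.

By (4), the form $\Lambda\|y-y'\|^2-\omega\|y'\|^2+L\|y\|^2$ is positive semidefinite. So $E+\frac L2\|y\|^2$ is a partial minimum of a jointly convex function, and is convex. In particular, $E$ is convex in $t$. Also $E-\frac\Lambda2\|(t,y)\|^2$ is an infimum of affine functions, and is concave. By Lemma 2, $\nabla E$ is $L$-Lipschitz.

**Step 2: inequality (1).** Let $(t',y')$ be the minimizer in (5). The corresponding quadratic touches $E$ from above at $(t,y)$, so
$$\nabla E(t,y)=\Lambda(t-t',y-y'),\qquad E=G(t',y')+\frac{\|\nabla E\|^2}{2\Lambda}.$$
This gives $\|\nabla E\|^2\le2\Lambda E$. If $G(t',y')>0$, optimality in $t'$ gives
$$\Lambda(t-t')=\sqrt m\,\big(\sqrt\omega\,w(y')+\sqrt m\,t'\big),$$
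whence $\|\nabla E\|^2\ge2mG(t',y')$. The latter is trivial if $G(t',y')=0$. By (4), $E\le\|\nabla E\|^2/(2\mu)$.

**Step 3: growth.** Fix $y$ and any $(t',y')$. Put
$$P=\big(\sqrt\omega\,w(y')+\sqrt m\,t'\big)_+,\quad Q=\sqrt\omega\,s(y),\quad\eta=\sqrt\omega\,\|y-y'\|,\quad B=\sqrt{2G(t',y')+\eta^2}.$$
Then $P^2\le2G(t',y')+(Q+\eta)^2\le(Q+B)^2$. Since $w$ is $\varepsilon$-Lipschitz,
$$\sqrt\omega\,(w(y)-s(y))\le P+\sqrt m\,|t'|+\varepsilon\eta-Q\le(1+\varepsilon)\big(B+\sqrt m\,|t'|\big).$$
By Cauchy–Schwarz, $(B+\sqrt m|t'|)^2\le(1+m/\Lambda)(B^2+\Lambda t'^2)$. At the minimizer defining $E(0,y)$ we have $B^2+\Lambda t'^2\le2E(0,y)$. With (4), this yields
$$2E(0,y)\ge\frac{\sigma_*(w(y)-s(y))_+^2}{(1+\varepsilon)^2}.$$
Now use convexity of $E$ in $t$ and the inequality $\Lambda(1-1/k)\ge\sigma_*$:
$$\mathcal R(b,y)\ge\frac{\sigma_*}2\left[\frac{(w(y)-s(y))_+^2}{(1+\varepsilon)^2}+\|b\|^2\right].\tag{6}$$

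The functions $E$ and $G$ have the same zeros, and $k\ge2$. Hence $S=\{0\}\times S'$, where
$$S'=\{s\ge w\}=\{y:|\langle v,y\rangle|\ge c\,w(y)\},\qquad c=1+\varepsilon+\varepsilon^2 .$$
Let $y\notin S'$. Moving away from the hyperplane $v^\perp$ by the length $(cw(y)-|\langle v,y\rangle|)/(1-c\varepsilon)$ reaches $S'$. Also $s(y)\le|\langle v,y\rangle|/c$. Therefore
$$w(y)-s(y)\ge(1/c-\varepsilon)\operatorname{dist}(y,S')\ge(1-2\varepsilon)\operatorname{dist}(y,S').$$
By (6), the risk has growth $(1-8\varepsilon)\sigma_*$.

**Step 4: the comparator.** We show that $\mathcal R(0,Dv)\le\rho$. Take numbers $t'\le0\le\beta$ such that
$$P:=\sqrt\omega\,W+\sqrt m\,t'\ \ge\ Q:=\sqrt\omega\,\beta .$$
Then $\beta\le W$, so $w(\beta v)\le(1-2\varepsilon)W$ and $s(\beta v)\ge(\beta-2\varepsilon W)_+$. With $\eta=2\varepsilon\sqrt\omega\,W$,
$$2G(t',\beta v)\le(P-\eta)_+^2-(Q-\eta)_+^2\le P^2-Q^2 .$$
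Using $(t',\beta v)$ in (5) gives
$$2\mathcal R(0,Dv)\le P^2-Q^2+\Lambda t'^2+\Lambda(\beta-D)^2.\tag{7}$$

In the first case of Definition 3, let $\zeta=\sqrt{2\rho/(\Lambda\omega(\omega+m))}$. By (4), $W=D+(\omega+m)\zeta$. Choose $\beta=D+\omega\zeta$ and $t'=-\sqrt{m\omega}\,\zeta$. Then $P=Q$, and the right side of (7) is $2\rho$.

In the second case, $W\ge D/\gamma$. Choose $\beta=D(L+\Lambda)/\Lambda$ and $t'=-\sqrt{m\omega}\,W/(m+\Lambda)$. Then $P=\sqrt\omega\,W\Delta/\Lambda\ge Q$, and the right side of (7) is $\sigma_*W^2-LD^2=2\rho$.

**Step 5: hiding $v$.** Define a *null problem* by replacing $s$ with zero. It does not depend on $v$. Fix the algorithm's random seed and run it on the null problem. For the $j$th query, let $y_j$ be the $y'$-component of the associated minimizer in (5). Let $y_0$ be the $y$-component of the output.

Draw $v$ uniformly. By Lemma 3, except with probability $2(T+1)e^{-\varepsilon^4(p-k)/2}$,
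$$|\langle v,y_j\rangle|\le\varepsilon^2\|y_j\|<\varepsilon w(y_j)\qquad(0\le j\le T).$$
On this event $s$ vanishes near every $y_j$.

The null minimizer in (5) is the proximal point of a convex function, so it depends continuously on $(t,y)$. For all points near the $j$th query, it is therefore a local minimizer in the true version of (5). By Step 1 it is the global minimizer. The true and null losses thus have the same germ at every query, and by induction the two runs coincide.

At the output $s(y_0)=0$, so (6) gives
$$\mathcal R(\hat\theta)\ge\frac{(1-3\varepsilon)^2}{(1+\varepsilon)^2}\mathcal F(\rho,D)\ge(1-8\varepsilon)\mathcal F(\rho,D).$$
Averaging over the seed shows that some fixed $v$ satisfies the stated probability bound. $\square$

### A.5 Proof of Theorem 9

Write $\Gamma=\Gamma(L)$. We claim that, for each loss $\ell$ and each zero $\theta^*$ of $\ell$,
$$\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ge\ell(\theta)-6\Gamma\|\theta-\theta^*\|^2.\tag{8}$$
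Let $r=\sqrt{2\ell}$ and $d=\theta^*-\theta$. We may assume $r_0=r(\theta)>0$. The flow $\dot a=\nabla r(a)$ with $a(0)=\theta$ exists for all $t\ge0$, because $r$ increases along it and its speed is bounded. Put
$$v_t=\frac1t\int_0^t\dot a,\qquad e_t=\frac1t\int_0^t\|\dot a\|^2\in[\mu,\Lambda].$$
Then $a(t)=\theta+tv_t$, $r(a(t))=r_0+te_t$ and $\|v_t\|^2\le e_t$. By Lemma 1,
$$r_0+te_t\le\sqrt\Lambda\,\|d-tv_t\|\le\frac{\Lambda t}2+\frac{\|d-tv_t\|^2}{2t},$$
and so
$$-\langle v_t,d\rangle\ge r_0-\frac{\Delta t}2-\frac{\|d\|^2}{2t}.\tag{9}$$

Lemma 1 also gives $e_t\le\sqrt\Lambda\|v_t\|\le(\Lambda+\|v_t\|^2)/2$. The variance of $\dot a$ on $[0,t]$ is therefore
$$e_t-\|v_t\|^2\le\Lambda-e_t\le\Delta .$$
The means of $\dot a$ on the two halves of $[0,t]$ are symmetric about $v_t$. Jensen's inequality then gives $\|v_{t/2}-v_t\|\le\sqrt\Delta$.

Since $\nabla r=\nabla\ell/r$,
$$\|\nabla r(a(t))-\nabla r(\theta)\|\le\frac{L+\Lambda}{r_0}\|a(t)-\theta\|\le\frac{2L\sqrt\Lambda\,t}{r_0}.$$
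Hence $\|v_t-\nabla r(\theta)\|\le L\sqrt\Lambda\,t/r_0$. Let $t_*=r_0/(2\Delta)$ and $j=\lceil\frac32\log_2(L/\Delta)\rceil$. At $t=2^{-j}t_*$ this bound is at most $\sqrt\Delta$. After $j$ doublings,
$$\|v_{t_*}-\nabla r(\theta)\|\le(j+1)\sqrt\Delta .$$
Combining this with (9) and multiplying by $r_0$,
$$-\langle\nabla\ell(\theta),d\rangle\ge\tfrac34r_0^2-\Delta\|d\|^2-(j+1)\sqrt\Delta\,r_0\|d\|\ge\ell(\theta)-\big(1+(j+1)^2\big)\Delta\|d\|^2 .$$
As $j+1\le2.2\ln(eL/\Delta)$, this proves (8).

For $\theta^*\in S$ and $\alpha\le1/(2\Lambda)$, inequalities (1) and (8) show that a single-sample step satisfies
$$\mathbb E\|\theta^+-\theta^*\|^2\le(1+12\alpha\Gamma)\|\theta-\theta^*\|^2-\alpha\mathcal R(\theta).$$
Convexity of the squared norm extends this to batches. Summing with weights $(1+12\alpha\Gamma)^{-t-1}$ proves the first assertion. For the second, take $\theta^*$ nearest to $\theta$ and use growth. $\square$

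### A.6 Proof of Theorem 10

Rescale so that $\Lambda=D=1$, and take $\theta_0=0$. Let $L'=L$ for the first example and $L'=1$ for the second. Below, $C$ denotes absolute constants and $c_1<1/40$ is a sufficiently small positive absolute constant. Set
$$\delta=\sqrt\Delta,\quad\vartheta=c_1\delta,\quad N=\min\big\{1+\lfloor\log_8(L'/\Delta)\rfloor,\lceil1/\delta\rceil\big\},\quad\varphi=N\vartheta .$$
Then $\varphi\le2c_1<\pi/4$ and $N4^N\le8^N/2\le4L'/\Delta$.

**Construction.** We build a function whose gradient turns by the angle $\vartheta$ across each of $N$ nested ellipses. For real $t$ let $n_t=(\cos t\vartheta,-\sin t\vartheta)$. For $1\le j\le N$ put
$$a_j=n_{j-1/2},\qquad b_j=\big(\sin((j-\tfrac12)\vartheta),\cos((j-\tfrac12)\vartheta)\big).$$
These vectors are orthonormal, and $n_{j-1}-n_j=2\sin(\vartheta/2)b_j$. Define
$$B_j\theta=\big(\delta\langle a_j,\theta\rangle,\langle b_j,\theta\rangle\big),\qquad h_j=4^{j-N}/10,\qquad U_j=\{\theta:\|B_j\theta\|\le h_j\}.$$
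Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 on the disc of radius $1/2$ and vanishes outside the unit disc. Let
$$g(\theta)=\langle n_N,\theta\rangle+2\sin(\vartheta/2)\sum_{j=1}^N\langle b_j,\theta\rangle\,\chi(B_j\theta/h_j).$$
With $\lambda=1-\Delta/2$ and $\theta=(u,w)$, the two outputs and losses are
$$f_\pm(u,w)=\sqrt\lambda\,\big(\sin\varphi+g(\pm u,w)\big),\qquad\ell_\pm=\tfrac12f_\pm^2 .$$

**Spectral and smoothness bounds.** We have
$$\|B_{j+1}\theta\|\le\|B_j\theta\|+\vartheta\|\theta\|\le(1+c_1)\|B_j\theta\|.$$
Thus the ellipses are nested, and every cutoff of index larger than $j$ equals 1 near $U_j$. Put $U_0=\emptyset$. Near any point of $U_j\setminus U_{j-1}$,
$$g(\theta)=\langle n_j,\theta\rangle+2\sin(\vartheta/2)\,h_jH(B_j\theta/h_j),\qquad H(X)=X_2\chi(X).$$
Its gradient is $n_j+2\sin(\vartheta/2)(\delta\,\partial_1H\,a_j+\partial_2H\,b_j)$. Since $|\langle n_j,b_j\rangle|\le\vartheta/2$,
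$$\big|\|\nabla g\|^2-1\big|\le C\vartheta\delta\le\Delta/2,\qquad\|\nabla^2g\|\le C\vartheta/h_j .$$
Outside $U_N$, the function $g$ is linear with unit gradient. Hence $\|\nabla f_\pm\|^2\in[\mu,1]$ everywhere.

On $U_j$ we have $|g(\theta)|\le2\|\theta\|\le2h_j/\delta$. Therefore
$$\|\nabla^2\ell_\pm\|\le1+C\Big(\frac{\varphi\vartheta}{h_1}+\frac\vartheta\delta\Big)\le1+Cc_1(N4^N\Delta+1)\le1+\frac L2\le L .$$

**Growth.** Let $\theta^*=(0,1)$. As $\langle b_N,\theta^*\rangle\ge0.7$, its distance from $U_N$ is at least $0.6$. In particular $f_\pm(\theta^*)=0$. The difference $g-\langle n_N,\cdot\rangle$ is supported in $U_N$ and bounded by $2\vartheta/15$. Using $\sin\varphi\ge0.9\vartheta$, we get
$$|g(\theta)-\langle n_N,\theta\rangle|\le\tfrac14\sin\varphi\,\|\theta-\theta^*\|.$$
If $g$ is replaced by its linear part, the two values $f_\pm/\sqrt\lambda$ become $\pm u\cos\varphi+(1-w)\sin\varphi$. Their root mean square is at least $\sin\varphi\,\|\theta-\theta^*\|$. By the triangle inequality,
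$$2\mathcal R(\theta)\ge\tfrac9{16}\lambda\sin^2\varphi\,\|\theta-\theta^*\|^2 .$$
So $S=\{\theta^*\}$, and the risk has growth $\sigma=\frac14\sin^2\varphi\ge c\min\{\Gamma(L'),1\}$. For $L'=1$ the minimum can be dropped after adjusting $c$, because $\Gamma(1)\le4/e$.

**The trap.** On the open set $V=\{\|B_1\theta\|<h_1/2\}$ we have $g(u,w)=u$. Near the origin, therefore, $\mathcal R=\frac\lambda2(\sin^2\varphi+u^2)$. The origin is a local minimum, which proves the first assertion.

For $L'=1$, the segment $I=[-\sin\varphi,\sin\varphi]\times\{0\}$ lies in $V$, since on it
$$\|B_1\theta\|\le2\delta\varphi=2c_1N\Delta\le8c_14^{-N}<h_1/2 .$$
On $I$ we have $\nabla\ell_\pm=(\lambda(u\pm\sin\varphi),0)$. A step of size $\alpha\le1$ on any batch leaves $w=0$ and sends $u$ to $(1-\alpha\lambda)u+\alpha\lambda\beta$ for some $|\beta|\le\sin\varphi$. The iterates thus remain in $I$, where $\mathcal R\ge\mathcal R(0)$. $\square$

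## References

[1] B. Qi. Conjugate learning theory: Uncovering the mechanisms of trainability and generalization in deep neural networks. arXiv:2602.16177, 2026.

[2] B. Qi. Generalized convexity and smoothness via conjugate duality, with applications to deep network training. arXiv:2608.09523, 2026.

[3] C. Guille-Escuret, B. Goujaud, M. Girotti, I. Mitliagkas. A study of condition numbers for first-order optimization. arXiv:2012.05782, 2020.

[4] R. Bassily, M. Belkin, S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

[5] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.

[6] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT, 2023.

[7] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

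[8] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

[9] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. NeurIPS, 2020.

[10] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[11] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[12] L. P. Vlasov. Approximative properties of sets in normed linear spaces. Russian Mathematical Surveys 28, 1973.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel Journal of Mathematics 55, 1986.

[15] G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. Foundations of Computational Mathematics 18, 2018.

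[16] F. John. Rotation and strain. Communications on Pure and Applied Mathematics 14, 1961.

[17] P. Cannarsa, C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control.* Birkhäuser, 2004.

[18] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
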